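# On the convexification of a class of nonconvex variational problems by a change of variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

An integral functional minimized under finitely many integral constraints has a convex value function, even for nonconvex data. We ask whether the problem itself becomes convex after a change of variables which is a homeomorphism for the $L^1$ norm. For a fixed right-hand side, continuous data with finite cost and integrably bounded controls, it does, and the cost can be made linear. A single homeomorphism serves all right-hand sides in three cases: autonomous data, piecewise affine data with integrable vertices, and scalar fixed-endpoint problems with continuous finite cost under a boundedness or no-half-line condition. No such homeomorphism exists for a certain smooth time-dependent Lagrangian in the plane, nor for a certain polynomial one in $\mathbb R^4$. We also show that, for lower semicontinuous costs and finite optimal value, the solution set is empty, a point, or homeomorphic to $\ell^2$, and that the bang-bang principle for a polytope is realized by a homeomorphism.

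**Key words.** Nonconvex variational problems, Lyapunov theorem, hidden convexity, decomposable sets, bang-bang principle, Hilbert space bundles.

## 1 Introduction and formulation of the question

For $a\in\mathbb R^m$, let $(P(a))$ be the problem

$$\psi(a)\doteq\inf\{f(z):z\in K(a)\},\qquad K(a)\doteq\{z\in\mathcal Z: g(z)\in a-W\},\tag{1.1}$$

where

$$f(z)\doteq\int_0^1f_0(t,z(t))\,dt,\qquad g(z)\doteq\int_0^1g_0(t,z(t))\,dt.$$

Its solution set is denoted by $\operatorname{Sol}(a)$. We keep throughout the assumptions of Flores-Bazán, Jourani and Mastroeni [6]:

- $W\subseteq\mathbb R^m$ is nonempty, closed and convex, and $\mathcal Z\subseteq L^1([0,1],\mathbb R^n)$ is the set of integrable selections of a measurable mapping $Z$ with nonempty closed values;
- $g_0$ is measurable in $t$ and continuous in $z$, and $g_0(\cdot,z(\cdot))$ is integrable for every $z\in\mathcal Z$;
- $f_0$ is Borel with values in $\mathbb R\cup\{+\infty\}$ and lower semicontinuous in $z$, $f$ is finite somewhere on $\mathcal Z$, and for some $\alpha\in\mathbb R^n$ and some integrable $\beta$,

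$$f_0(t,z)\ge\langle\alpha,z\rangle+\beta(t).\tag{1.2}$$

The choice $g_0(t,z)=z$, $W=\{0\}$ gives the fixed-endpoint problem for $\int_0^1 f_0(t,\dot x(t))\,dt$.

It is proved in [6] that $\psi$ is convex and that, under qualification conditions, strong duality holds and local minima are global; on the last point see also [8]. Since these are the properties of a convex program, one may ask whether (1.1) is a convex program written in unsuitable variables.

**Definition 1.1.** The family (1.1) is *convexifiable* if there are a convex subset $C$ of a topological vector space and a homeomorphism $\Phi:C\to\mathcal Z$ such that $f\circ\Phi$ is convex and $g\circ\Phi$ is affine.

Here $\mathcal Z$ carries the norm topology. Unlike relaxation, such a map adds no new points, and it preserves local minima and the topology of every solution set.

The answer depends on whether $a$ is allowed to vary. For *tame* data (continuous, with finite cost, and subject to a boundedness or no-half-line condition, see Section 5), each single problem $(P(a))$ is the minimization of a linear function over a convex subset of Hilbert space (Theorem 5.1). The whole family is convexifiable for autonomous data (Theorem 6.1). It is also convexifiable for tame scalar fixed-endpoint problems, and for piecewise affine data with integrable vertices (Theorem 6.2). However, there are tame fixed-endpoint families in the plane which are not convexifiable (Theorem 7.2).

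The closest earlier results we know are the following. Bessaga and Pełczyński [2] showed that spaces of measurable functions are homeomorphic to $\ell^2$, with no control of integrals. Samet [16, 17] showed that a nonatomic vector measure is open onto its range and has a continuous right inverse. The map sending a random variable to its law has a continuous section [3], and Marin [12] proved that it is a Serre fibration over simplicial complexes. For vector measures with a density on $[0,1]$, and for $\mathbb R^n$-valued random variables, Section 6 determines these maps up to homeomorphism, degenerate fibres included. Topological obstructions to convexification in finite dimensions are studied in [11].

Our selection argument follows the scheme of Michael [13], with convex combinations replaced by splices as in [4, 5, 7]. The passage from selections to homeomorphisms uses the Toruńczyk–West theorem.

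Section 2 collects the tools. Section 3 constructs a convex model under an abstract continuity condition. Section 4 applies it to solution sets, Section 5 to single problems and Section 6 to families. Section 7 contains the counterexamples.

## 2 Notation and preliminaries

Norms of Hilbert spaces are denoted by $|\cdot|$, the norm of $L^1([0,1],E)$ by $\|\cdot\|$, and distances by $d$. A *splice* of $u$ and $v$ is a function $u\chi_{[0,1]\setminus A}+v\chi_A$ with $A$ measurable. A set is *decomposable* if it contains all splices of its elements.

We use Lyapunov's theorem in the following form: for $h\in L^1([0,1],\mathbb R^N)$ and measurable $\kappa:[0,1]\to[0,1]$, there is a measurable set $A$ with

$$\int_Ah=\int_0^1\kappa h.\tag{2.1}$$

A nonempty closed decomposable set $D\subseteq L^1([0,1],\mathbb R^N)$ consists of the integrable selections of a measurable closed-valued mapping $\Gamma$, and $d(u,D)=\int d(u(t),\Gamma(t))\,dt$ (see [9]). The set $\{\int u:u\in D\}$ is convex. By Olech's theorem [14, Theorem 4], it is closed if its closure contains neither a line nor an extremal half-line.

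A continuous map $\pi:X\to B$ is *soft* if, for every continuous map of a paracompact space into $B$, each continuous lifting defined on a closed subset extends to the whole space. A family of sets is *discrete* if every point has a neighbourhood meeting at most one member.

**Theorem 2.1** (Toruńczyk–West; see [1, Theorem 2.2] and compare [19]). *Let $\pi:X\to B$ be a soft map between separable, completely metrizable absolute retracts. Suppose that for every continuous $\varepsilon:X\to(0,\infty)$ there are continuous maps $H_k:X\to X$, $k\in\mathbb N$, such that $\pi\circ H_k=\pi$, $d(H_k(x),x)<\varepsilon(x)$, and the family $(H_k(X))_k$ is discrete. Then there is a homeomorphism $X\to B\times\ell^2$ whose first component is $\pi$.*

We have stated the approximation hypothesis for the identity of $X$; composition with the $H_k$ gives it for any sequence of maps into $X$. When $B$ is a point, this is Toruńczyk's theorem [18]. By [10], $\ell^2$ may be replaced by its closed unit ball.

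**Lemma 2.2.** *Let $h_0(t,\cdot)$ be continuous on $Z(t)$, and let $h_0(\cdot,z(\cdot))$ be integrable for every $z\in\mathcal Z$. Then $z\mapsto h_0(\cdot,z(\cdot))$ is continuous from $\mathcal Z$ to $L^1$.*

*Proof.* It suffices to consider sequences with $\sum\|z_k-z\|<\infty$. Then $G(t)\doteq\sup_k|h_0(t,z_k(t))|$ is finite a.e. Let $k(t)$ be the first index with $|h_0(t,z_k(t))|>G(t)-1$. The function $t\mapsto z_{k(t)}(t)$ is dominated by $|z|+\sum|z_k-z|$, so it belongs to $\mathcal Z$. Hence $G$ is integrable, and dominated convergence applies. □

**Lemma 2.3.** *Let $S$ be a metric space. Suppose that a property of pairs $(s,\omega)\in S\times[1,\infty)$ holds at $(s_j,\omega_j)$ for all large $j$, whenever $s_j$ converges in $S$ and $\omega_j\to\infty$. Then it holds on the graph of some continuous function $\omega:S\to[1,\infty)$.*

*Proof.* Each point has a neighbourhood $O$ and a number $\omega_O$ such that the property holds on $O\times[\omega_O,\infty)$. Average the numbers $\omega_O$ with a subordinate partition of unity. □

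Given finitely many weights $\lambda_i\ge0$ with sum one, functions $u_i\in L^1([0,1],E)$ and a frequency $\omega\ge1$, define the *mixture* $\operatorname{mix}_\omega(\lambda_i,u_i)$ to be $u_i(t)$ when the fractional part of $\omega t$ lies in $[\sum_{j<i}\lambda_j,\sum_{j\le i}\lambda_j)$. It depends continuously on all its arguments, and terms of weight zero do not affect it. If $\omega\to\infty$ while the other arguments converge, then

$$\int\operatorname{mix}_\omega(\lambda_i,u_i)\to\sum\lambda_i\int u_i,\qquad
\|\operatorname{mix}_\omega(\lambda_i,u_i)-\operatorname{mix}_\omega(\lambda_i,v_i)\|\to\sum\lambda_i\|u_i-v_i\|.\tag{2.2}$$

This is clear for step functions, and follows in general by density.

## 3 A convex model for the constraint mapping

Let $E,Y$ be separable Hilbert spaces and let $\Lambda:E\to Y$ be bounded and linear. Let $D\subseteq L^1\doteq L^1([0,1],E)$ be nonempty, closed and decomposable, and let $V\subseteq Y$ be nonempty, closed and convex. Set

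$$\Theta u\doteq\Lambda\int_0^1u,\qquad R\doteq\Theta(D),\qquad M(c)\doteq\{u\in D:\Theta u\in c-V\}.$$

Let $B$ be a nonempty, convex, locally compact subset of $\operatorname{dom}M=R+V$. Our condition is:

**(U)** If $b_k\to b$ in $B$, $c_k\to b$ in $Y$, and $u_k\in M(c_k)$ is a bounded sequence, then $d(u_k,M(b_k))\to0$.

**Theorem 3.1.** *Assume* (U). *Then $\rho(b)\doteq\min\{1,\operatorname{diam}M(b)\}$ is continuous and concave on $B$. Moreover, there is a homeomorphism, preserving the first coordinate, from the convex set*

$$C(B,\rho)\doteq\{(b,v)\in B\times\ell^2:|v|\le\rho(b)\}$$

*onto $X\doteq\{(b,u):b\in B,\ u\in M(b)\}$.*

We first prove two lemmas. Both use the following consequence of the convexity of $V$: if $u_i\in M(c_i)$ and $w=\operatorname{mix}_\omega(\lambda_i,u_i)$, then

$$w\in M(c),\quad\text{where }\ c=\sum\lambda_ic_i+\Big(\Theta w-\sum\lambda_i\Theta u_i\Big).\tag{3.1}$$

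**Lemma 3.2.** *Assume* (U).

*(a) The function $(b,u)\mapsto d(u,M(b))$ is continuous on $B\times L^1$.*

*(b) The function $\rho$ is continuous and concave.*

*(c) If $u\in M(b)$ and $0\le\delta<\rho(b)/2$, then $\delta$ lies in the closure of $\{\|u'-u\|:u'\in M(b)\}$.*

*Proof.* (a): The function is 1-Lipschitz in $u$. Let $b_k\to b$. By (U), $d(v,M(b_k))\to0$ for every $v\in M(b)$, which gives upper semicontinuity. Almost nearest points $v_k\in M(b_k)$ to $u$ are therefore bounded. By (U) again, $d(v_k,M(b))\to0$, which gives lower semicontinuity.

(b): Let $u,u'\in M(b)$ and $v,v'\in M(b')$. Mix $u$ with $v$, and $u'$ with $v'$, using the weights $1-\lambda$ and $\lambda$. As $\omega\to\infty$, both mixtures approach $M((1-\lambda)b+\lambda b')$, by (3.1) and (U). Their mutual distance tends to $(1-\lambda)\|u-u'\|+\lambda\|v-v'\|$. Thus $\operatorname{diam}M$, and hence $\rho$, is concave.

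Lower semicontinuity follows from (a). For upper semicontinuity, let $\rho(b)<1$, $u\in M(b)$, $b_k\to b$ and $v_k\in M(b_k)$. Suppose that $\|v_k-u\|>2$ along a subsequence. Mix $u$ with $v_k$ at a sufficiently high frequency, giving $v_k$ the weight $2/\|v_k-u\|$. We obtain $w_k\in M(c_k)$ with $c_k\to b$ and $\|w_k-u\|\to2$. By (U), $d(w_k,M(b))\to0$, which contradicts $\operatorname{diam}M(b)<1$. So every such sequence $(v_k)$ is bounded, and (U) gives $d(v_k,M(b))\to0$. Hence $\limsup\rho(b_k)\le\rho(b)$.

(c): Choose $u'\in M(b)$ with $\|u'-u\|>\delta$. Mix it with $u$, giving it the weight $\delta/\|u'-u\|$, and apply (2.2) and (U). □

**Lemma 3.3.** *Assume* (U). *Let $S$ be a separable metric space, and let $b:S\to B$, $v:S\to L^1$, $\delta:S\to[0,\infty)$ and $\varepsilon:S\to(0,\infty)$ be continuous. Suppose that each $\delta(s)$ lies in the closure of $\{\|u-v(s)\|:u\in M(b(s))\}$. Then there is a continuous $w:S\to D$ such that*

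$$w(s)\in M(b(s)),\qquad\big|\,\|w(s)-v(s)\|-\delta(s)\big|<\varepsilon(s).$$

*Proof.* We first obtain the conclusion with $d(w(s),M(b(s)))<\varepsilon(s)$ in place of $w(s)\in M(b(s))$. By (U) and Lemma 2.3, used with $\eta=1/\omega$, there is a continuous function $0<\eta\le\varepsilon/2$ such that

$$u\in M(c),\ \ |c-b(s)|<2\eta(s),\ \ \|u-v(s)\|<\delta(s)+\varepsilon(s)\ \Longrightarrow\ d(u,M(b(s)))<\varepsilon(s).\tag{3.2}$$

By continuity, there are a countable locally finite partition of unity $(\lambda_i)$, points $s_i\in S$ and elements $u_i\in M(b(s_i))$ such that, whenever $\lambda_i(s)>0$,

$$|b(s_i)-b(s)|<\eta(s),\qquad\big|\,\|u_i-v(s)\|-\delta(s)\big|<\eta(s).$$

Put $w(s)\doteq\operatorname{mix}_{\omega(s)}(\lambda_i(s),u_i)$. By (2.2) and Lemma 2.3, the continuous function $\omega$ can be chosen so that

$$\Big|\Theta w-\sum\lambda_i\Theta u_i\Big|<\eta,\qquad\Big|\,\|w-v\|-\sum\lambda_i\|u_i-v\|\Big|<\eta.$$

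Now (3.1) and (3.2) give the approximate assertion.

Set $\varepsilon_k\doteq2^{-k-2}\varepsilon$, and let $w_1$ be given by the approximate assertion with tolerance $\varepsilon_1$. Given $w_k$, apply that assertion with $w_k$, $d(w_k,M(b))$ and $\varepsilon_{k+1}$ in place of $v$, $\delta$ and $\varepsilon$; this is allowed by Lemma 3.2(a). The resulting map satisfies $\|w_{k+1}-w_k\|<\varepsilon_k+\varepsilon_{k+1}$. Hence $(w_k)$ converges locally uniformly, and its limit has the required properties. □

*Proof of Theorem 3.1.* The set $B'\doteq\{b\in B:\rho(b)>0\}$ is convex and open in $B$. Let $X'$ be the part of $X$ over $B'$, with the sum metric. If $B'$ is empty, only Step 3 is needed.

*Step 1: softness.* Apply Lemma 3.3 on $(B\times L^1)\setminus X$, with $v(b,u)=u$ and $\delta=\varepsilon=d(u,M(b))$. Extend the resulting map by $(b,u)\mapsto u$ on $X$. We get a continuous $\Pi:B\times L^1\to D$ with

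$$\Pi(b,u)\in M(b),\qquad\|\Pi(b,u)-u\|\le2\,d(u,M(b)).\tag{3.3}$$

Thus $X'$ is a retract of $B'\times L^1$, by a retraction preserving $b$. In particular it is a separable, completely metrizable absolute retract. Since Banach-valued maps extend from closed subsets of paracompact spaces, the projection $X'\to B'$ is soft.

*Step 2: discrete approximation.* Let $\varepsilon_0:X'\to(0,\infty)$ be continuous, and write $x=(b,u)$. By infimal convolution with $d/10$, choose a positive $\frac1{10}$-Lipschitz function $\varepsilon$ on $X'$ with $2\varepsilon(x)<\min\{\varepsilon_0(x),\rho(b)\}$. Lemmas 3.2(c) and 3.3 give a continuous $v:X'\to D$ such that

$$v(x)\in M(b),\qquad\varepsilon(x)/2<\|v(x)-u\|<2\varepsilon(x).$$

The map $H_k$ will oscillate between $u$ and $v(x)$ at frequencies reserved for the index $k$.

Let $\mathbb E_i$ be averaging over the dyadic intervals of length $2^{-i}$, and let $r_i$ be the $i$-th Rademacher function. The operator $\Delta_i\doteq\mathbb E_i-\mathbb E_{i-1}$ has norm at most one on $L^1$, since $\Delta_iw=r_i\mathbb E_{i-1}(r_iw)$. Split $\mathbb N$ into disjoint infinite sets $N_1,N_2,\dots$, and fix $k$.

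For $\omega=j+\theta$ with $j\in\mathbb N$ and $0\le\theta<1$, let $p<q$ be the $j$-th and $(j+1)$-th elements of $N_k$. Put

$$y_0\doteq\frac{u+v(x)}2,\qquad y_1\doteq\frac{v(x)-u}2\,\chi_{[\theta,1]},\qquad y_2\doteq\frac{v(x)-u}2\,\chi_{[0,\theta)},$$

$$w\doteq y_0+r_py_1+r_qy_2,\qquad h\doteq\Pi(b,w).$$

Then $w$ is a splice of $u$ and $v(x)$. Both $w$ and $h$ are continuous in $(x,\omega)$, including at integer values of $\omega$.

Let $x$ run through a convergent sequence in $X'$ while $\omega\to\infty$. The $y_i$ remain in a compact subset of $L^1$. Hence $\|w-\tilde w\|\to0$, where

$$\tilde w\doteq\mathbb E_{p-1}y_0+r_p\mathbb E_{p-1}y_1+r_q\mathbb E_{p-1}y_2.$$

Since $\Theta\tilde w=\Theta y_0\in b-V$, condition (U) and (3.3) give $\|h-\tilde w\|\to0$. Moreover $\Delta_p\tilde w=r_p\mathbb E_{p-1}y_1$, $\Delta_q\tilde w=r_q\mathbb E_{p-1}y_2$, and $\Delta_i\tilde w=0$ for all other $i>p$. So, eventually,

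$$\|h-u\|<2\varepsilon(x),\qquad\|\Delta_ph\|+\|\Delta_qh\|>\frac{\varepsilon(x)}4,\qquad\sup_{i>p,\ i\ne q}\|\Delta_ih\|<\frac{\varepsilon(x)}{100}.\tag{3.4}$$

By Lemma 2.3, there is a continuous $\omega(x)$ for which (3.4) holds on all of $X'$. With this choice, set $H_k(x)\doteq(b,h)$.

Let $k\ne l$, $H_k(x)=(b,h)$ and $H_l(x')=(b',h')$, with associated indices $p,q$ and $p',q'$. By symmetry we may assume that $p<p'$. Since $p',q'\notin N_k$, applying $\Delta_{p'}$ and $\Delta_{q'}$ to $h'-h$ gives

$$2\|h-h'\|\ge\varepsilon(x')/4-\varepsilon(x)/50.\tag{3.5}$$

Suppose that both images are sufficiently close to a given $\bar x\in X'$. The first inequality in (3.4) and the Lipschitz bound then place $\varepsilon(x)$ and $\varepsilon(x')$ in $[\varepsilon(\bar x)/2,2\varepsilon(\bar x)]$. So (3.5) gives $\|h-h'\|\ge\varepsilon(\bar x)/25$, which is impossible in a small neighbourhood of $\bar x$. The family $(H_k(X'))_k$ is therefore discrete.

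*Step 3: the degenerate fibres.* Theorem 2.1, followed by multiplication of the unit ball by $\rho(b)$, gives the desired homeomorphism over $B'$. Over $B\setminus B'$ both spaces have one-point fibres, so the map extends uniquely to a bijection.

Let $b_k\to b$ with $M(b)=\{u\}$. By Lemma 3.2, $d(u,M(b_k))\to0$ and $\rho(b_k)\to0$. Hence, in either space, every sequence lying over $(b_k)$ converges to the point over $b$. The bijection and its inverse are thus continuous. □

## 4 The solution set is empty, a point or a Hilbert space

In this section and the next, $E$ and $Y$ are finite dimensional. Part (a) of the next lemma is the convexity of the value function, for the cost $\|\cdot-u\|$.

**Lemma 4.1.** *(a) For each $u\in L^1$, the function $c\mapsto d(u,M(c))$ is convex.*

*(b) Condition* (U) *holds for $B=\operatorname{ri}(\operatorname{dom}M)$.*

*Proof.* (a): For $v\in M(c)$ and $v'\in M(c')$, apply (2.1) with $\kappa\equiv\lambda$ to $(\Lambda(v'-v),|v'-u|-|v-u|)$. The resulting splice lies in $M((1-\lambda)c+\lambda c')$, at distance $(1-\lambda)\|v-u\|+\lambda\|v'-u\|$ from $u$.

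(b): The convex functions $d(u_k,M(\cdot))$ are pointwise bounded on $B$, hence equi-Lipschitz near $b$ [15, Theorem 10.6]. They vanish at $c_k$, and $|b_k-c_k|\to0$. □

If $\langle p,\cdot\rangle$ attains its maximum on $R$, let $R_p$ be the set of maximizers and put $D_p\doteq D\cap\Theta^{-1}(R_p)$. Splicing shows that, for $u\in D_p$ and $v\in D$,

$$\langle p,\Lambda v(t)\rangle\le\langle p,\Lambda u(t)\rangle\quad\text{a.e.},\tag{4.1}$$

with equality a.e. exactly when $v\in D_p$. In particular $D_p$ is closed and decomposable.

The next theorem needs only the assumptions of Section 1.

**Theorem 4.2.** *If $\psi(a)$ is finite, then $\operatorname{Sol}(a)$ is empty, a single point, or homeomorphic to $\ell^2$.*

*Proof.* Assume that $\operatorname{Sol}(a)\ne\emptyset$. Let $D$ be the closed decomposable set of integrable triples $(\xi,y,z)$ with $z\in\mathcal Z$, $\xi\ge f_0(\cdot,z)$ and $y=g_0(\cdot,z)$. Let $\Lambda$ drop the component $z$, and put $V=\{0\}\times W$ and $b=(\psi(a),a)$. Then

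$$M(b)=\{(f_0(\cdot,z),g_0(\cdot,z),z):z\in\operatorname{Sol}(a)\}.$$

This set is homeomorphic to $\operatorname{Sol}(a)$. Indeed, the second component is continuous in $z$ by Lemma 2.2. For the first, let $z_k\to z$ in $\operatorname{Sol}(a)$ and, after extraction, a.e. Let $\phi_k\doteq f_0(\cdot,z_k)-\langle\alpha,z_k\rangle-\beta$, and define $\phi$ likewise from $z$. Then $\phi_k\ge0$, $\liminf\phi_k\ge\phi$ and $\int\phi_k\to\int\phi$. Dominated convergence gives $\int(\phi-\phi_k)^+\to0$, and hence $\|\phi_k-\phi\|\to0$.

Choose $c$ in the relative interior of the convex set $Q\doteq R\cap(b-V)$. If $c\notin\operatorname{ri}R$, some $\langle p,\cdot\rangle$ is nonconstant on $R$ and maximal at $c$. It is then constant on $Q$. So replacing $D$ by $D_p$ leaves $M(b)$ and $Q$ unchanged, and lowers $\dim R$. After finitely many steps we have $c\in\operatorname{ri}R$.

Now replace $V$ by $V\cap(b-\operatorname{aff}R)$, which again leaves $M(b)$ unchanged. Then

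$$R+b-c\subseteq\operatorname{dom}M\subseteq\operatorname{aff}R+b-c,$$

so $b\in\operatorname{ri}(\operatorname{dom}M)$. Lemma 4.1(b) and Theorem 3.1, with $B=\{b\}$, complete the proof. □

## 5 Each tame problem is convex after a change of variables

The data are called *tame* if $f_0(t,\cdot)$ is finite and continuous on $Z(t)$, $f$ is finite on $\mathcal Z$, and one of the following holds:

**(T1)** $Z$ is integrably bounded;

**(T2)** $g_0(t,z)=z$, and the boundary of $(f,g)(\mathcal Z)$ in $\mathbb R^{1+n}$ contains no half-line.

Condition (T2) is of the kind used in [6] to prove existence, and it allows slow growth. For instance, it holds for $Z\equiv\mathbb R^n$ and $f_0=\sqrt{1+|z|^2}+\phi(t,z)$, with $\phi\ge0$ continuous and compactly supported. In that case the boundary is the graph of $\psi$, and $\psi(a)=\sqrt{1+|a|^2}$ for large $|a|$.

**Theorem 5.1.** *Let the data be tame and let $K(a)\ne\emptyset$. Then $J\doteq f(K(a))$ is an interval, and there are a continuous concave function $\rho:J\to[0,1]$ and a homeomorphism $\Phi_a:C(J,\rho)\to K(a)$ such that*

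$$f(\Phi_a(\xi,v))=\xi.$$

For the proof, call the pair $(D,\Lambda)$ *tame* in either of two cases:

- $D$ is integrably bounded;
- $E=Y$ has dimension at least two, $\Lambda$ is the identity, $R\ne Y$, and $\operatorname{bd}R$ contains no half-line.

In both cases $R$ is closed, by Olech's theorem. Parts (a) and (c) below are variants of Olech's lemma on convergence at extreme points (see [14]).

**Lemma 5.2.** *Let $(D,\Lambda)$ be tame.*

*(a) If $(u_k)$ is bounded in $D$ and $\Theta u_k\to c$, then $d(u_k,D\cap\Theta^{-1}(c))\to0$.*

*(b) Condition* (U) *holds at every $b\in B$ which has a polytope as a neighbourhood in $B$.*

*(c) If $\Lambda$ is the identity, $V=\{0\}$ and $B=R$, then* (U) *holds at every extreme point $b$ of $R$.*

*Proof.* In each part it suffices to obtain the conclusion along a subsequence.

(a): We use induction on $\dim R$. If $c\in\operatorname{ri}R$, apply Lemma 4.1(b) with $V=\{0\}$. Otherwise choose $\langle p,\cdot\rangle$ nonconstant on $R$ and maximal at $c$, and fix $u\in D_p$. By (4.1), $\langle p,\Lambda u_k\rangle\to\langle p,\Lambda u\rangle$ in $L^1$.

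We claim that $D_p$ and a subsequence of $(u_k)$ are integrably bounded. Only the second case of tameness needs proof. There $R_p$ is closed, convex and contains no half-line, so it is compact. It follows that every maximizing sequence for $\langle p,\cdot\rangle$ in $R$ approaches $R_p$. Otherwise convexity would give a maximizing sequence at a fixed positive distance from $R_p$, and this sequence would have a cluster point in $R_p$.

Let $e$ be a coordinate vector or its negative, and let $u^e$ maximize $\langle e,\Theta\,\cdot\rangle$ on $D_p$. By (4.1) applied within $D_p$, we have $\langle e,v\rangle\le\langle e,u^e\rangle$ a.e. for every $v\in D_p$. Let $w_k$ equal $u_k$ where $\langle e,u_k-u^e\rangle>0$, and $u^e$ elsewhere. Then $(\Theta w_k)$ is maximizing for $\langle p,\cdot\rangle$, so it approaches $R_p$. Therefore

$$\int\langle e,u_k-u^e\rangle^+=\langle e,\Theta w_k-\Theta u^e\rangle\to0.$$

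Passing to a subsequence for which these numbers are summable for every $e$ proves the claim.

After a further extraction, for a.e. $t$ the sequence $u_k(t)$ is bounded and all its cluster points lie in

$$\Gamma_p(t)\doteq\{y\in\Gamma(t):\langle p,\Lambda y\rangle=\langle p,\Lambda u(t)\rangle\}.$$

By dominated convergence, $d(u_k,D_p)=\int d(u_k(t),\Gamma_p(t))\,dt\to0$. The induction hypothesis, applied to $D_p$, gives (a).

(b): Let $b_k,c_k,u_k$ be as in (U). We may assume that $\Theta u_k\to c\in b-V$. By (a), there are $v_k\in M(b)$ with $\|u_k-v_k\|\to0$. Near $b$ the polytope coincides with a cone with vertex $b$. Hence $b_k=(1-\lambda_k)b+\lambda_ke_k$, with $e_k$ in the polytope and $\lambda_k\to0$. Lemma 4.1(a) gives

$$d(v_k,M(b_k))\le\lambda_k\Big(\|v_k\|+\max_e d(0,M(e))\Big)\to0,$$

where $e$ runs over the vertices.

(c): If $u,u'\in M(b)$, then $b\pm\int_A(u'-u)\in R$ for every measurable $A$. Thus $M(b)$ is a single point $u$, and $u_k\to u$ by (a). Choose $v_k\in M(b_k)$. If $\|v_k-u\|>1$ infinitely often, then (2.1) gives splices $v_k'$ with $\|v_k'-u\|=1$ and $\Theta v_k'\in[b,b_k]$, contrary to (a). So $(v_k)$ is bounded, and $v_k\to u$ as well. □

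*Proof of Theorem 5.1.* Under (T1), take

$$D=\{(f_0(\cdot,z),g_0(\cdot,z),z):z\in\mathcal Z\},\tag{5.1}$$

with $\Lambda$ dropping the last component. This set is integrably bounded, as one sees by choosing a measurable maximizer of $|f_0|+|g_0|$ on $Z(t)$. Under (T2), take

$$D=\{(f_0(\cdot,z),z):z\in\mathcal Z\},\tag{5.2}$$

with $\Lambda$ the identity; here $R\ne Y$ by (1.2).

In both cases $D$ is closed and decomposable, $(D,\Lambda)$ is tame, and $D$ is homeomorphic to $\mathcal Z$ by Lemma 2.2. The set $J$ is a projection of the convex set $R\cap(\mathbb R\times(a-W))$, so it is an interval. Put $V=\{0\}\times W$ and $B=J\times\{a\}$. Lemma 5.2(b) gives (U), and the space $X$ of Theorem 3.1 is homeomorphic to $K(a)$, with first coordinate $(f,a)$. □

## 6 One change of variables for all right-hand sides

The *law* of a measurable function on $[0,1]$ is the image of Lebesgue measure under it.

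**Theorem 6.1.** *For each $n$ there are a convex set $C\subseteq\ell^2$ and a homeomorphism $\Phi:C\to L^1([0,1],\mathbb R^n)$ such that the law of $\Phi(c)$ is an affine function of $c$. Consequently, restrictions of this one map convexify all families (1.1) in which $Z$, $f_0$ and $g_0$ do not depend on $t$.*

*Proof.* Let $\Sigma$ be the one-point compactification of $\mathbb R^n$, let $(\phi_j)$ be dense in the unit ball of the continuous functions on $\Sigma$, and put $\iota\doteq(2^{-j}\phi_j)_j:\Sigma\to\ell^2$. The affine map $\mu\mapsto\int\iota\,d\mu$ identifies the probability measures on $\Sigma$, with their weak topology, with a compact convex set $B\subseteq\ell^2$.

Take $E=Y=\ell^2$, $\Lambda$ the identity, $V=\{0\}$, and

$$D=\{\iota\circ z:\ z:[0,1]\to\Sigma\text{ measurable}\}.$$

The topology of $D$ is that of convergence in measure, and $M(\mu)$ corresponds to the functions with law $\mu$.

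Let $W_1$ be the Wasserstein distance for the metric $|\iota(x)-\iota(y)|$; it metrizes $B$. Let $z$ have law $\nu$, and let $\pi$ be an optimal coupling of $\nu$ and $\mu$. Partition $\Sigma$ into finitely many Borel sets $Q_i$ of diameter less than $\varepsilon$. On each set $\{z\in Q_i\}$, choose $z'$ with distribution $\pi(Q_i\times\cdot)$. Then $z'$ has law $\mu$, and $\|\iota\circ z-\iota\circ z'\|\le W_1(\nu,\mu)+\varepsilon$. This proves (U).

Theorem 3.1 now gives a homeomorphism from $C(B,\rho)$ onto $D$ which sends $(\mu,v)$ to a function with law $\mu$. Put

$$C\doteq\Big\{\Big(\mu,v,\int|x|\,d\mu\Big):(\mu,v)\in C(B,\rho),\ \int|x|\,d\mu<\infty\Big\}.$$

This is a convex subset of a separable Hilbert space, and it is mapped bijectively onto $L^1([0,1],\mathbb R^n)$. The bijection is a homeomorphism, because convergence in $L^1$ is equivalent to convergence in measure together with convergence of the norms.

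For autonomous data, $\mathcal Z$ is described by the convex condition $\mu(Z)=1$. On this set, $f=\int f_0\,d\mu$ and $g=\int g_0\,d\mu$. □

We turn to time-dependent data. Call a mapping $\Gamma$ *polyhedral* if

$$\Gamma(t)=\bigcup_{F\in\mathcal F}\operatorname{co}\{\gamma_i(t):i\in F\},\tag{6.1}$$

where $\gamma_1,\dots,\gamma_q$ are integrable and $\mathcal F$ is a fixed family of nonempty subsets of $\{1,\dots,q\}$. The data are *piecewise affine* if $t\mapsto\{(f_0(t,z),g_0(t,z),z):z\in Z(t)\}$ is polyhedral. This includes the choice among finitely many integrable controls with arbitrary integrable costs.

**Theorem 6.2.** *Assume one of the following:*

*(a) the data are tame, $n=m=1$ and $g_0(t,z)=z$;*

*(b) the data are piecewise affine.*

*Then $R=(f,g)(\mathcal Z)$ is closed and convex, and there are a continuous concave $\rho:R\to[0,1]$ and a homeomorphism $\Phi:C(R,\rho)\to\mathcal Z$ with $(f,g)(\Phi(b,v))=b$. In particular, the family (1.1) is convexifiable.*

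Case (b) rests on a uniform version of Samet's openness theorem [16].

**Lemma 6.3.** *Let $E,Y$ be finite dimensional, let $D$ be the set of measurable selections of (6.1), and let $V=\{0\}$. Then* (U) *holds for $B=R$.*

*Proof.* Let $u_k,v_k\in D$ satisfy $\Theta v_k-\Theta u_k\to0$. We shall find $w_k\in D$ with $\Theta w_k=\Theta v_k$ and $\|w_k-u_k\|\to0$.

Write $u_k=\sum\alpha_i^k\gamma_i$ and $v_k=\sum\beta_j^k\gamma_j$, where $\alpha^k(t)$ and $\beta^k(t)$ are measurable probability vectors, each supported in a member of $\mathcal F$. On $\Omega\doteq[0,1]\times\{1,\dots,q\}^2$, with the product of Lebesgue and counting measures, put

$$\phi(t,i,j)\doteq\Lambda(\gamma_j(t)-\gamma_i(t)),\qquad\sigma_k(t,i,j)\doteq\alpha_i^k(t)\beta_j^k(t).$$

Then $\int\sigma_k\phi=\Theta v_k-\Theta u_k$. By weak* compactness, some $\theta_k$ minimizes $\int\theta$ subject to $0\le\theta\le\sigma_k$ and $\int\theta\phi=\int\sigma_k\phi$.

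We claim that $\int\theta_k\to0$. Otherwise a subsequence converges weakly* to some $\theta\ne0$ with $\int\theta\phi=0$. Let $T\doteq\{\theta>0\}$, and let $Y_0$ be the smallest subspace containing $\phi$ a.e. on $T$. The operators

$$G_k\doteq\int_T\theta_k\,\frac{\phi\otimes\phi}{1+|\phi|}$$

converge to an operator which is positive definite on $Y_0$. Hence $p_k\doteq G_k^{-1}\int_T\theta_k\phi$ is defined for large $k$ and tends to $0$ (take $p_k=0$ if $Y_0=\{0\}$). For large $k$, the function

$$\eta_k\doteq\frac12\,\chi_T\,\theta_k\Big(1-\frac{\langle p_k,\phi\rangle}{1+|\phi|}\Big)$$

satisfies $0\le\eta_k\le\theta_k$, $\int\eta_k\phi=0$ and $\int\eta_k>0$. Then $\theta_k-\eta_k$ contradicts the minimality of $\theta_k$, and the claim follows.

Fix $k$, and write $\theta_{ij}\doteq\theta_k(\cdot,i,j)$ and $\kappa\doteq\sum\theta_{ij}\le1$. Define $u^0$ and $u^1$ by

$$(1-\kappa)u^0=\sum_i\Big(\alpha_i^k-\sum_j\theta_{ij}\Big)\gamma_i,\qquad\kappa u^1=\sum_{i,j}\theta_{ij}\gamma_j,$$

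taking the value $u_k$ where the factor on the left vanishes. These are convex combinations supported in the supports of $\alpha^k$ and $\beta^k$ respectively, so $u^0,u^1\in D$. With $\gamma\doteq\max_i|\gamma_i|$, we have

$$(1-\kappa)u^0+\kappa u^1=u_k+\sum\theta_{ij}(\gamma_j-\gamma_i),\qquad(1-\kappa)|u^0-u_k|+\kappa|u^1-u_k|\le4\kappa\gamma.$$

By (2.1), some splice $w_k$ of $u^0$ and $u^1$ satisfies $\Theta w_k=\Theta v_k$ and $\|w_k-u_k\|\le4\int\kappa\gamma$. The last quantity tends to zero by the claim. □

*Proof of Theorem 6.2.* Take $V=\{0\}$ and $B=R$, so that $X$ is homeomorphic to $D$.

(a): Use (5.2), under either (T1) or (T2). Then $R$ is a closed convex subset of the plane. Each of its points is extreme or has a polytope as a neighbourhood in $R$. So Lemma 5.2(b) and (c) give (U).

(b): The data satisfy (T1), and they are continuous in $z$ because their graph is compact. Use (5.1) and Lemma 6.3.

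In both cases Theorem 3.1 applies. □

**Corollary 6.4.** *Let $U\subseteq\mathbb R^n$ be a polytope and let $G\in L^1([0,1],\mathbb R^{m\times n})$. There is a homeomorphism $H$ from $L^1([0,1],U)$ onto $L^1([0,1],\operatorname{ext}U)$ such that*

$$\int_0^1G(t)H(z)(t)\,dt=\int_0^1G(t)z(t)\,dt\qquad\text{for all }z.$$

*Proof.* For both control sets, the pairs $(Gz,z)$ are the selections of a polyhedral mapping. Lemma 6.3 and Theorem 3.1 give models $C(R_1,\rho_1)$ and $C(R_2,\rho_2)$.

By the classical bang-bang principle, for each $U$-valued $z$ and each measurable $A$ there is an $\operatorname{ext}U$-valued $z'$ with $\int Gz'=\int Gz$ and $\int_Az'=\int_Az$. Hence $R_1=R_2$. Choosing $A$ to distinguish two given controls shows that $\rho_1$ and $\rho_2$ have the same zeros. The map $(b,v)\mapsto(b,v\rho_2(b)/\rho_1(b))$, extended by the identity over these zeros, is a homeomorphism between the models. □

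**Remark 6.5.** Theorems 5.1 and 6.2(a) also hold in the superlinear setting, with $L^p$ in place of $\mathcal Z$. Let $Z\equiv\mathbb R^n$ and $g_0(t,z)=z$. Let $f_0$ be continuous in $z$, with $c|z|^p-\beta_0(t)\le f_0\le c'|z|^p+\beta_0(t)$, where $p>1$, $c>0$ and $\beta_0$ is integrable. Then $\{(f_0(\cdot,z),z):z\in L^p\}$ is closed in $L^1$ and homeomorphic to $L^p$, by dominated convergence. It is tame: by the lower bound, a half-line in $\operatorname{bd}R$ would be vertical and would yield a vertical supporting hyperplane, whereas $R$ projects onto $\mathbb R^n$.

## 7 Families which are not convexifiable

The obstruction is the set of limits of solutions along a sequence of right-hand sides.

**Lemma 7.1.** *If the family (1.1) is convexifiable, then for every sequence $(a_k)$ the set*

$$L\doteq\{z\in\mathcal Z:d(z,\operatorname{Sol}(a_k))\to0\}$$

*is empty or path connected.*

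*Proof.* The sets $\Phi^{-1}(\operatorname{Sol}(a_k))$ are convex. Hence so is their lower limit in $C$, which is $\Phi^{-1}(L)$. □

**Theorem 7.2.** *Let $g_0(t,z)=z$, $W=\{0\}$, and $Z\equiv[-1,1]^n$ or $Z\equiv\mathbb R^n$. The family (1.1) fails to be convexifiable*

*(a) for $n=2$ and some $f_0$ of class $C^\infty$;*

*(b) for $n=4$ and some polynomial $f_0$.*

*Proof.* In each case we make $L$ consist of exactly two points.

(a): Write $z=(s,x)$, and put $\sigma\doteq\chi_{[0,1/2]}-\chi_{(1/2,1]}$. Choose a sequence $(\phi_k)$ which is uniformly dense in

$$\Big\{\phi:[0,1]\to[-1,1]\ \text{continuous}:\ \int\sigma\phi=0\Big\},$$

with every term repeated infinitely often. Put $x_k\doteq4^{-k}$. The intervals $I_k\doteq[x_k/2,3x_k/2]$ are disjoint.

Every closed subset of a Euclidean space is the zero set of a smooth nonnegative function. So there is a smooth convex $\varphi$ whose second derivative vanishes exactly on $\{0\}\cup\bigcup I_k$. There is also a smooth $w\ge0$ which vanishes exactly on the compact set

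$$\big\{(t,s,x):\ t\in[0,1],\ |s|=1,\ \text{and } x=0\text{ or }x=x_k(1+s\phi_k(t)/2)\text{ for some }k\big\}.$$

Set $f_0\doteq\varphi(x)+w(t,s,x)$ and $a_k\doteq(0,x_k)$.

The tangent to $\varphi$ at $x_k$ touches its graph exactly over $I_k$. Hence $f\ge\varphi(x_k)$ on $K(a_k)$, and the feasible points giving equality are those with

$$|s|=1,\qquad x=x_k(1+s\phi_k/2),\qquad\int s=\int s\phi_k=0.$$

The choices $s=\pm\sigma$ satisfy these conditions. So the conditions describe $\operatorname{Sol}(a_k)$, and $(\pm\sigma,0)\in L$.

Conversely, if $(s,x)\in L$, then $x=0$, $|s|=1$ and $\int s\phi_k\to0$. Thus $s$ annihilates every continuous function annihilated by $\sigma$. It is therefore a multiple of $\sigma$, and $s=\pm\sigma$.

(b): Write $z=(s,x,y_1,y_2)$ and $\tau\doteq2t-1$, and set

$$f_0\doteq y_1^2+y_2^2+(s^2-\tau^2)^2+\big[\tau x(y_1-\tau y_2)^3-sy_1^3(y_2-\tau y_1)\big]^2.$$

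For $|\lambda|\le1/2$, put

$$\phi_\lambda\doteq\frac{\lambda-\tau}{(1-\lambda\tau)^3}=\frac12\,\frac{d}{d\tau}\,\frac{1-\tau^2}{(1-\lambda\tau)^2}.\tag{7.1}$$

This function has mean zero, and $|\phi_\lambda|\le12$.

Let $a=(0,0,\varepsilon,\varepsilon\lambda)$ with $0<\varepsilon\le1/12$. By Jensen's inequality, $f\ge\varepsilon^2(1+\lambda^2)$ on $K(a)$. The feasible points giving equality are

$$z=(\sigma\tau,\ \varepsilon\sigma\phi_\lambda,\ \varepsilon,\ \varepsilon\lambda),\qquad\text{where }\ |\sigma(t)|=1\ \text{ and }\ \int\sigma\tau=\int\sigma\phi_\lambda=0.$$

The constants $\sigma=\pm1$ qualify, so these points form $\operatorname{Sol}(a)$.

Take $\varepsilon_k\to0$ and $(\lambda_k)$ dense in $[-1/2,1/2]$. Then $(\pm\tau,0,0,0)\in L$. Conversely, every point of $L$ has the form $(\sigma\tau,0,0,0)$, with $|\sigma|=1$ and $\int\sigma\phi_\lambda=0$ for all $|\lambda|\le1/2$. Expanding (7.1) in powers of $\lambda$, we see that $\sigma$ is orthogonal to the derivative of $(1-\tau^2)\tau^j$ for every $j\ge0$. These derivatives span the polynomials of mean zero, so $\sigma$ is constant. □

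For $Z\equiv[-1,1]^n$ both examples are tame. By Theorem 5.1, each of their problems $(P(a))$ is convex in suitable variables, and by [6] their value function is convex. Nevertheless, no single choice of variables makes all their solution sets convex. In particular, Theorem 6.2(a) does not extend to $n=2$.

**Remark 7.3.** In general a convexifying map cannot be differentiable along segments. Take $Z\equiv[-1,1]$, $f_0=1-z^2$ and $g_0=z$. Let $z_\lambda$, $0\le\lambda\le1$, be the image under $\Phi$ of the segment from $\Phi^{-1}(0)$ to $\Phi^{-1}(1)$. Convexity of $f\circ\Phi$ gives $\int z_\lambda^2\ge\lambda$. If $z_\lambda/\lambda$ converged in $L^1$ as $\lambda\downarrow0$, we would have $\int z_\lambda^2/\lambda\to0$, because $z_\lambda$ is uniformly bounded and tends to zero in measure.
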